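\documentclass[12pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\yb}{\overline{y}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title{Two-sided finite element error estimates for boundary value
tracking on polyhedral domains with mildly graded meshes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the tracking of boundary values by a distributed control with
energy regularization, where the state solves a Neumann problem for
$I-\Delta$. We admit every Lipschitz polygon or polyhedron, Lagrange
elements of any fixed degree, and shape-regular, locally refined simplicial
meshes that satisfy a grading condition. Uniformly in the $L^2$ target and
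in the regularization parameter, the discrete tracking error is equivalent
to the continuous tracking error plus the best approximation error of the
target. On quasi-uniform meshes, the same holds for the tensor-product space
for which Langer, L\"oscher, Steinbach and Yang gave upper bounds. The main
tool is a discrete Rellich inequality. Every shape-regular mesh meets the
grading condition after a uniform subdivision of fixed order, and an example
shows that the condition cannot be omitted.
\end{abstract}

\section{Introduction}
Let $\Omega\subset\R^d$, $d=2,3$, be a bounded polygonal or polyhedral
Lipschitz domain with boundary $\Gamma$. Convexity is not required. For a
target $\yb\in L^2(\Gamma)$ and a parameter $\varrho>0$, we study the
optimal control problem (ocp) of minimizing
\begin{equation}\label{cost}
 J(y,u)=\frac12\,\|y-\yb\|_{L^2(\Gamma)}^2+\frac\varrho2\,\|u\|_U^2,
 \qquad U:=[H^1(\Omega)]^*,
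\end{equation}
over all states $y\in H^1(\Omega)$ and controls $u\in U$ which satisfy, in
the weak sense,
\begin{equation}\label{bvp}
 -\Delta y+y=u\quad\mbox{in }\Omega,\qquad
 \partial_ny=0\quad\mbox{on }\Gamma .
\end{equation}
We denote the optimal state by $y_\varrho$, and its finite element (fe)
approximation by $y_{\varrho h}$.

The closest earlier work is that of Langer, L\"oscher, Steinbach and Yang
\cite{LLSY}. They take $\Omega=(0,1)^d$ and a multilinear tensor-product
space with zero normal derivatives. They bound the tracking error
$\|y_{\varrho h}-\yb\|_{L^2(\Gamma)}$ by $O(h^{1/2})$ and $O(h)$ for
$\varrho=h$, by $O(h^{3/2})$ for $\varrho\le h^{3/2}$, and by $O(h^2)$ for
$\varrho=h^2$. For this, $\yb$ is assumed to have an extension with zero
normal derivative in $H^1(\Omega)$, $H^{3/2+\varepsilon}(\Omega)$,
$H^2(\Omega)$, and $H^{5/2}(\Omega)$, respectively. Other domains and meshes
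are left open there.

We determine the tracking error up to constant factors. Let $Q_h$ be the
$L^2(\Gamma)$ projection onto the traces of the fe space.
Theorem~\ref{T:main} states that
\begin{equation}\label{intro}
 \|y_{\varrho h}-\yb\|_{L^2(\Gamma)}\simeq
 \|\yb-Q_h\yb\|_{L^2(\Gamma)}+\|y_\varrho-\yb\|_{L^2(\Gamma)}
 \quad\mbox{for all }\yb\in L^2(\Gamma),\ \varrho>0 .
\end{equation}
It holds for Lagrange elements of any fixed degree $p$ on shape-regular
simplicial meshes that satisfy the grading condition \eqref{G}. These
include all quasi-uniform and all algebraically graded shape-regular meshes.
Consequently, for a nonzero, continuous and piecewise smooth target, the
order $h^{p+1}$ is attained if and only if $\varrho=O(h^{p+1})$, and
$O(h^{1-d})$ unknowns suffice. Theorem~\ref{T:tensor} proves \eqref{intro}
for the space of \cite{LLSY} on quasi-uniform meshes. This gives the exact
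orders in all three experiments of that paper. Theorem~\ref{T:example} shows
that shape regularity alone does not imply \eqref{intro}.

The discrete scheme is also a boundary penalty method, a subject that goes
back to Babu\v{s}ka \cite{Bab}; see also Barrett and Elliott \cite{BE}.
Upper error bounds for discrete normal derivatives of sufficiently regular
solutions are given in \cite{HMW} for quasi-uniform meshes, and in \cite{PW}
for a class of boundary concentrated meshes in the plane. What we need is a
two-sided bound for the discrete Dirichlet-to-Neumann map from $H^1(\Gamma)$
to $L^2(\Gamma)$, without logarithms or additional regularity
(Lemma~\ref{L:Rellich}). On quasi-uniform meshes, such a bound follows from
standard energy, duality and inverse estimates, so the difficulty lies in
the local refinement. We use superapproximation as in Nitsche and Schatz
\cite{NS}, a weighted variant of the perturbation argument of Schatz
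\cite{Sch}, and the idea of mildly graded meshes from \cite{Eri,DS}. The
step that avoids logarithms is the splitting of the Galerkin error in
Lemma~\ref{L:split}.

From now on, $\|\cdot\|_G$ and $\langle\cdot,\cdot\rangle_G$ refer to
$L^2(G)$, and $\|\cdot\|_{s,G}$ is the Sobolev--Slobodeckij norm of
$H^s(G)$. We put $\delta(x):=\dist(x,\Gamma)$. Constants $c$ depend only on
$\Omega$, the degree $p$, and the shape parameter $\gamma$ of the mesh.
Constants $C$ may also depend on the numbers $C_0$ and $\mu$ in \eqref{G}.
We write $A\simeq B$ if $C^{-1}A\le B\le CA$.

\section{State-based formulation and regularity}
Put $a(y,v):=\langle\nabla y,\nabla v\rangle_\Omega+\langle
y,v\rangle_\Omega$. The weak form of \eqref{bvp} is $a(y,v)=u(v)$ for all
$v\in H^1(\Omega)$. State and control are thus related by the Riesz
isometry, $\|u\|_U=\|y\|_{1,\Omega}$. Eliminating the control as in
\cite{LLSY}, we find that $y_\varrho\in H^1(\Omega)$ is the unique solution
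of
\begin{equation}\label{VF}
 \langle y_\varrho,v\rangle_\Gamma+\varrho\,a(y_\varrho,v)
 =\langle\yb,v\rangle_\Gamma\quad\mbox{for all }v\in H^1(\Omega).
\end{equation}
In \cite{LLSY}, the condition $\partial_ny=0$ is built into the state space.
Functions with this property are dense in $H^1(\Omega)$, since they include
the Neumann eigenfunctions. The condition therefore does not change the
infimum of the cost. The minimizer itself satisfies
$\varrho\,\partial_ny_\varrho=\yb-y_\varrho$. We thus work in $H^1(\Omega)$,
where every continuous fe space is conforming and no Lagrange multiplier is
needed.

For $v\in H^{1/2}(\Gamma)$, let $Ev\in H^1(\Omega)$ be the solution of
$-\Delta Ev+Ev=0$ with trace $v$. The Dirichlet-to-Neumann map
$S:H^{1/2}(\Gamma)\to H^{-1/2}(\Gamma)$ is the coercive operator defined by
$\langle Sv,\phi\rangle_\Gamma=a(Ev,\phi)$ for $\phi\in H^1(\Omega)$. On
every bounded Lipschitz domain,
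\begin{gather}
 \|Ev\|_{1/2,\Omega}\le c\,\|v\|_\Gamma,\qquad
 \|Ev\|_{3/2,\Omega}\le c\,\|v\|_{1,\Gamma},\label{E}\\
 S:H^1(\Gamma)\to L^2(\Gamma)\quad\mbox{is an isomorphism};\label{S}
\end{gather}
see \cite{JK,GM,BGM}. Property \eqref{S} expresses the inequalities of
Rellich and Ne\v{c}as. Let $E_0$ be the harmonic extension. For a fixed
$\alpha>1$ and $\xi\in\Gamma$, put
$\psi^*(\xi):=\sup\{|\psi(x)|:x\in\Omega,\ |x-\xi|\le\alpha\delta(x)\}$.
With constants depending on $\Omega$ and $\alpha$, we have
\begin{equation}\label{max}
 \|(E_0v)^*\|_\Gamma\le c\,\|v\|_\Gamma,\qquad
 \|(\nabla E_0v)^*\|_\Gamma\le c\,\|v\|_{1,\Gamma}.
\end{equation}
The first bound is due to Dahlberg \cite{Dah}. For the second, which we use
only on $(0,1)^d$, see \cite{Ver}. The maximum principle gives
$|Ev|\le E_0|v|$, so the first bound also holds for $E$.

The next lemma is a standard resolvent estimate from regularization theory.

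\begin{lemma}\label{L:res}
Let $Q$ be the orthogonal projection onto a closed subspace
$X\subset L^2(\Gamma)$. Let $B:D\subset X\to X$ be linear with
$\langle Bv,v\rangle_\Gamma\ge0$. If $y\in D$ solves $y+\varrho By=Q\yb$,
then
\[
 \frac12\,\|y-\yb\|_\Gamma\le
 \inf_{v\in D}\big(\|\yb-v\|_\Gamma+\varrho\,\|Bv\|_\Gamma\big)
 \le2\,\|y-\yb\|_\Gamma .
\]
\end{lemma}

\begin{proof}
Testing $(I+\varrho B)(y-v)=Q(\yb-v)-\varrho Bv$ with $y-v$ gives
$\|y-v\|_\Gamma\le\|\yb-v\|_\Gamma+\varrho\|Bv\|_\Gamma$, and hence the
first inequality. For the second, take $v=y$ and use
$\varrho By=Q(\yb-y)$.
\end{proof}

\noindent
By \eqref{VF} and \eqref{S}, the trace of $y_\varrho$ lies in $H^1(\Gamma)$
and solves $y_\varrho+\varrho Sy_\varrho=\yb$. Therefore
\begin{equation}\label{K}
 \|y_\varrho-\yb\|_\Gamma\simeq K(\varrho,\yb):=
 \inf_{v\in H^1(\Gamma)}\big(\|\yb-v\|_\Gamma+\varrho\,\|v\|_{1,\Gamma}\big).
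\end{equation}

The polyhedral shape of $\Omega$ gives the endpoint trace inequality
\begin{equation}\label{trace32}
 \|y\|_{1,\Gamma}\le c\,\|y\|_{3/2,\Omega}\quad
 \mbox{for all }y\in H^{3/2}(\Omega).
\end{equation}
For $y\in C_0^\infty(\R^d)$, one applies the trace theorem to each of the
finitely many hyperplanes containing a face. Extension and density then give
\eqref{trace32}.

\begin{lemma}\label{L:reg}
Let $f\in L^2(\Omega)$, and let $z\in W$ satisfy
$a(z,\phi)=\langle f,\phi\rangle_\Omega$ for all $\phi\in W$. Then
$\|z\|_{3/2,\Omega}\le cM$, where
\[
 M:=\|\delta^{1/2}f\|_\Omega\ \mbox{ if }W=H_0^1(\Omega),\qquad
 M:=\sup_{0\ne\phi\in H^{1/2}(\Omega)}
 \frac{\langle f,\phi\rangle_\Omega}{\|\phi\|_{1/2,\Omega}}
 \ \mbox{ if }W=H^1(\Omega).
\]
\end{lemma}

\begin{proof}
Since $\Omega$ is Lipschitz, a fixed fraction of the ball $B(x,2\delta(x))$
lies outside $\Omega$. For $\phi\in C_0^\infty(\Omega)$, this gives
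\[
 \|\phi\|_{1/2,\R^d}^2\ge\int_\Omega\phi(x)^2
 \int_{\R^d\setminus\Omega}\frac{dx'}{|x-x'|^{d+1}}\,dx
 \ge c\,\|\delta^{-1/2}\phi\|_\Omega^2 .
\]
In both cases we thus have
$|\langle f,\phi\rangle_\Omega|\le cM\|\phi\|_{1/2,\R^d}$ for
$\phi\in C_0^\infty(\Omega)$. By the Hahn--Banach theorem, $f$ is the
restriction to $\Omega$ of some $\tilde f\in H^{-1/2}(\R^d)$ of norm at most
$cM$. The Fourier transform shows that $\Phi:=(I-\Delta)^{-1}\tilde f$
satisfies $\|\Phi\|_{3/2,\R^d}\le cM$. The function
$z_0:=\Phi-E(\Phi|_\Gamma)\in H_0^1(\Omega)$ solves $-\Delta z_0+z_0=f$, and
$\|z_0\|_{3/2,\Omega}\le cM$ by \eqref{trace32} and \eqref{E}. This settles
the first case.

In the second case, $z=z_0+Ev$ with $v:=z|_\Gamma$. For
$w\in H^{1/2}(\Gamma)$, \eqref{E} gives
\[
 \langle Sv,w\rangle_\Gamma=a(z,Ew)=\langle f,Ew\rangle_\Omega
 \le cM\,\|w\|_\Gamma .
\]
Hence $\|v\|_{1,\Gamma}\le cM$ by \eqref{S}, and
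$\|Ev\|_{3/2,\Omega}\le cM$ by \eqref{E}.
\end{proof}

\section{FE discretization on locally refined meshes}\label{S:FEM}
Let $\T_h$ be a conforming decomposition of $\overline\Omega$ into closed
simplices $T$, whose diameters $h_T$ are at most $\gamma$ times their
inradii. Let $\T_\Gamma$ consist of the elements that meet $\Gamma$, and let
$\Sigma$ be their union. In this section, $h$ is the function that equals
$h_T$ on $T$ and on the boundary faces of $T$. Our grading condition is
\begin{equation}\label{G}
 h_T\le C_0\,h_{T'}+\mu\,\dist(T,T')\quad
 \mbox{for all }T\in\T_h,\ T'\in\T_\Gamma .
\end{equation}
Here $C_0\ge1$ is arbitrary, while $\mu\in(0,1/2]$ will be a small fixed
number.

Let $V_h$ be the space of continuous piecewise polynomials of degree
$p\ge1$. Put $V_h^0:=V_h\cap H_0^1(\Omega)$ and $X_h:=V_h|_\Gamma$. The
discrete state $y_{\varrho h}\in V_h$ is defined by
\begin{equation}\label{FE}
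 \langle y_{\varrho h},\chi\rangle_\Gamma+\varrho\,a(y_{\varrho h},\chi)
 =\langle\yb,\chi\rangle_\Gamma\quad\mbox{for all }\chi\in V_h .
\end{equation}
For $v_h\in X_h$, let $E_hv_h\in V_h$ be the extension that is
$a$-orthogonal to $V_h^0$. Define the symmetric positive definite operator
$S_h:X_h\to X_h$ by $\langle S_hv_h,\chi\rangle_\Gamma=a(E_hv_h,\chi)$ for
$\chi\in V_h$. The trace of $y_{\varrho h}$ then solves
\begin{equation}\label{FEb}
 y_{\varrho h}+\varrho\,S_hy_{\varrho h}=Q_h\yb .
\end{equation}
Let $Z_h:X_h\to V_h$ be the extension by zero at all interior nodes. Its
values are supported in $\Sigma$. For $v_h\in X_h$, $y\in H^1(\Omega)$ and
$w\in H^1(\Gamma)$, scaling gives
\begin{align}
 \|h^{1/2}\nabla Z_hv_h\|_\Omega+\|h^{-1/2}Z_hv_h\|_\Omega
 &\le c\,\|v_h\|_\Gamma,\label{Z}\\
 \|h^{-1}y\|_\Gamma&\le
 c\,\big(\|h^{-1/2}\nabla y\|_\Sigma+\|h^{-3/2}y\|_\Sigma\big),\label{Tr}\\
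 \|v_h\|_{1,\Gamma}&\le
 c\,\big(\|w\|_{1,\Gamma}+\|h^{-1}(w-v_h)\|_\Gamma\big).\label{Inv}
\end{align}
For \eqref{Inv}, subtract the mean value of $w$ on each boundary face, and
use the inverse and Poincar\'e inequalities.

We work with the weight
\[
 \sigma(x):=\min_{T'\in\T_\Gamma}
 \big(C_0\mu^{-1}h_{T'}+\dist(x,T')\big).
\]
It has Lipschitz constant at most $1$. By its definition and \eqref{G},
\begin{equation}\label{sigma}
 \delta\le\sigma\ \mbox{ and }\ h\le\mu\sigma\ \mbox{ in }\Omega,\qquad
 \sigma\le C_0\mu^{-1}h\ \mbox{ in }\Sigma .
\end{equation}
In particular, $\max_T\sigma\le\frac32\min_T\sigma$ on each element. In the
next two lemmas we assume that
\begin{equation}\label{bounded}
 \sigma\le2\diam\Omega\quad\mbox{in }\Omega .
\end{equation}
The remaining case will be elementary. For $\Lambda\ge1$, we define
\[
 b(y,v):=a(y,v)+\Lambda^2\langle\sigma^{-2}y,v\rangle_\Omega,\qquad
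 \tn{y}^2:=\|\sigma^{-1/2}\nabla y\|_\Omega^2+\|\sigma^{-3/2}y\|_\Omega^2 .
\]
It is essential below that the constants $c$ are independent of $C_0$ and
$\mu$.

\begin{lemma}\label{L:Cea}
There are $\mu_1\in(0,1/2]$ and $\Lambda\ge1$, depending only on
$\Omega,\gamma,p$, with the following property. Assume \eqref{G} with
$\mu\le\mu_1$, and \eqref{bounded}. Let $W_h$ be $V_h$ or $V_h^0$, and let
$r\in H^1(\Omega)$ be $b$-orthogonal to $W_h$. Then
$\tn r\le c\,\tn{r-\chi}$ for all $\chi\in W_h$.
\end{lemma}

\begin{proof}
Let $\chi\in W_h$, let $\psi\in W_h$ be the nodal interpolant of
$\sigma^{-1}\chi$, and put $\eta:=\sigma^{-1}\chi-\psi$. On an element $T$,
with any $x_T\in T$, the function $\eta$ is also the interpolation error of
$(\sigma^{-1}-\sigma(x_T)^{-1})\chi$. Since
$|\nabla\sigma^{-1}|\le\sigma^{-2}$, the $L^\infty$ stability of nodal
interpolation and inverse inequalities yield
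\begin{equation}\label{super}
 \|\nabla\eta\|_T+h_T^{-1}\|\eta\|_T\le c\,\|\sigma^{-2}\chi\|_T .
\end{equation}
Put $n_1:=\|\sigma^{-1/2}\nabla\chi\|_\Omega$,
$n_0:=\|\sigma^{-3/2}\chi\|_\Omega$, and
$m:=\|\sigma^{-1/2}\chi\|_\Omega^2+\Lambda^2n_0^2$. The product rule,
\eqref{super} and $h\le\mu\sigma$ give
\[
 b(\chi,\sigma^{-1}\chi)\ge n_1^2-n_1n_0+m,\qquad
 |b(\chi,\eta)|\le c_1n_1n_0+c_1\mu\,m,
\]
where $c_1$ is independent of $\Lambda$. Choose $\mu_1$ with
$c_1\mu_1\le1/2$, and $\Lambda^2:=1+(1+c_1)^2$. Then
\[
 b(\chi,\psi)\ge n_1^2-(1+c_1)n_1n_0+\tfrac12\Lambda^2n_0^2
 \ge\tfrac12\tn\chi^2 .
\]
With $\Lambda$ now fixed, the Cauchy--Schwarz inequality and \eqref{bounded}
give
\begin{equation}\label{cont}
 |b(y,v)|\le c\,\tn y\,
 \big(\|\sigma^{1/2}\nabla v\|_\Omega+\|\sigma^{-1/2}v\|_\Omega\big).
\end{equation}
For $v=\psi$, the last factor is at most $c\,\tn\chi$ by \eqref{super}. Thus
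$\frac12\tn\chi^2\le b(\chi-r,\psi)\le c\,\tn{\chi-r}\,\tn\chi$. The
triangle inequality completes the proof.
\end{proof}

\noindent
We do not estimate the whole Galerkin error in the norm $\tn\cdot$. Instead,
we first split off a part that belongs to $H^{3/2}(\Omega)$. For
$\phi\in L^2(\Omega)$ and $\chi\in V_h$, we abbreviate
\[
 N(\phi,\chi):=\|\sigma^{-1/2}(\phi-\chi)\|_\Omega
 +\|\sigma^{1/2}\nabla\chi\|_\Omega+\|\chi\|_\Omega .
\]

\begin{lemma}\label{L:split}
There is $\mu_0=\mu_0(\Omega,\gamma,p)\in(0,\mu_1]$ with the following
property. Assume \eqref{G} with $\mu\le\mu_0$, and \eqref{bounded}. Let
$(W,W_h)$ be $(H_0^1(\Omega),V_h^0)$ or $(H^1(\Omega),V_h)$. Let
$y\in H^{3/2}(\Omega)$ and $y_h\in V_h$ be such that $e:=y-y_h$ belongs to
$W$ and is $a$-orthogonal to $W_h$. Define $r\in W$ by
\begin{equation}\label{r}
 b(r,\phi)=a(e,\phi)\quad\mbox{for all }\phi\in W,
\end{equation}
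and put $z:=e-r$ and $f:=\Lambda^2\sigma^{-2}r$. Then
\begin{gather}
 |\langle f,\phi\rangle_\Omega|\le c\,\tn r\,N(\phi,\chi)\quad
 \mbox{for all }\phi\in L^2(\Omega),\ \chi\in W_h,\label{cancel}\\
 \tn r+\|z\|_{3/2,\Omega}\le c\,\|y\|_{3/2,\Omega}.\label{split}
\end{gather}
\end{lemma}

\begin{proof}
For $\chi\in W_h$ we have $b(r,\chi)=a(e,\chi)=0$, that is,
$\langle f,\chi\rangle_\Omega=-a(r,\chi)$. Therefore
\[
 \langle f,\phi\rangle_\Omega=\langle f,\phi-\chi\rangle_\Omega-a(r,\chi).
\]
Now \eqref{cancel} follows from $\|\sigma^{1/2}f\|_\Omega\le\Lambda^2\tn r$
and \eqref{bounded}.

By \eqref{r}, the function $z\in W$ satisfies
$a(z,\phi)=b(r,\phi)-a(r,\phi)=\langle f,\phi\rangle_\Omega$ for all
$\phi\in W$. The quantity $M$ in Lemma~\ref{L:reg} is at most $c\,\tn r$.
For $W=H_0^1(\Omega)$, this follows from $\delta\le\sigma$. For
$W=H^1(\Omega)$, it follows from \eqref{cancel} and Lemma~\ref{A:moll} in
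the Appendix. Hence
\begin{equation}\label{z}
 \|z\|_{3/2,\Omega}\le c\,\tn r .
\end{equation}

Let $I_h$ be the operator of Lemma~\ref{A:SZ}, and put
$\chi:=I_h(y-z)-y_h$. If $W=H_0^1(\Omega)$, then $y-z$ and $y_h$ have the
same trace, which $I_h$ preserves. So $\chi\in W_h$ in both cases. Moreover,
$r-\chi=(I-I_h)(y-z)$. Lemmas~\ref{L:Cea} and~\ref{A:SZ}, the bound
$h\le\mu\sigma$, and \eqref{z} give
\[
 \tn r\le c\,\tn{(I-I_h)(y-z)}\le c\,\mu^{1/2}\|y-z\|_{3/2,\Omega}
 \le c_2\,\mu^{1/2}\big(\|y\|_{3/2,\Omega}+\tn r\big).
\]
Here $\tn r$ is finite because $\min\sigma>0$. We choose $\mu_0\le\mu_1$
with $c_2\mu_0^{1/2}\le1/2$ and absorb the last term. Together with
\eqref{z}, this proves \eqref{split}.
\end{proof}

\noindent
We can now prove the discrete counterpart of \eqref{S}.

\begin{lemma}[Discrete Rellich inequality]\label{L:Rellich}
If \eqref{G} holds with $\mu=\mu_0$, then
\begin{equation}\label{Rellich}
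 \|S_hv_h\|_\Gamma\simeq\|v_h\|_{1,\Gamma}\quad\mbox{for all }v_h\in X_h .
\end{equation}
\end{lemma}

\begin{proof}
If \eqref{bounded} fails, then $\sigma>\diam\Omega$ everywhere, so
$h\ge C^{-1}$ in $\Sigma$. The trace theorem and \eqref{Z} give
$c\|v_h\|_\Gamma^2\le\langle S_hv_h,v_h\rangle_\Gamma
\le\|Z_hv_h\|_{1,\Omega}^2\le C\|v_h\|_\Gamma^2$. By this and \eqref{Inv}
with $w=0$, both sides of \eqref{Rellich} are equivalent to
$\|v_h\|_\Gamma$. We may therefore assume \eqref{bounded}. Recall that
$\sigma\simeq h$ in $\Sigma$.

\emph{Lower bound.} Put $g:=S_hv_h$, $y:=ES^{-1}g$ and $y_h:=E_hv_h$. Then
$\|y\|_{3/2,\Omega}\le c\|g\|_\Gamma$, and
$a(y,\chi)=\langle g,\chi\rangle_\Gamma=a(y_h,\chi)$ for all $\chi\in V_h$.
Lemma~\ref{L:split} with $W=H^1(\Omega)$ gives the representation
$y_h=(y-z)-r$. We use \eqref{Inv} with $w=(y-z)|_\Gamma$, followed by
\eqref{trace32}, \eqref{Tr} and \eqref{split}:
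\[
 \|v_h\|_{1,\Gamma}\le c\,\big(\|y-z\|_{1,\Gamma}+\|h^{-1}r\|_\Gamma\big)
 \le C\big(\|y-z\|_{3/2,\Omega}+\tn r\big)\le C\,\|g\|_\Gamma .
\]

\emph{Upper bound.} Now apply Lemma~\ref{L:split} with $W=H_0^1(\Omega)$,
$y:=Ev_h$ and $y_h:=E_hv_h$. By \eqref{E}, we have
$\tn r\le c\|v_h\|_{1,\Gamma}$. Let $w_h\in X_h$ and $\psi:=Ew_h$. Since
$e,r\in H_0^1(\Omega)$, we have $a(e,\psi)=a(r,\psi)=0$. Testing \eqref{r}
with $Z_hw_h-\psi\in H_0^1(\Omega)$ therefore gives
$a(e,Z_hw_h)=b(r,Z_hw_h)-\langle f,\psi\rangle_\Omega$. Consequently,
\begin{equation}\label{three}
 \langle S_hv_h,w_h\rangle_\Gamma=a(y-e,Z_hw_h)
 =\langle Sv_h,w_h\rangle_\Gamma-b(r,Z_hw_h)+\langle f,\psi\rangle_\Omega .
\end{equation}
The first two terms are bounded by $C\|v_h\|_{1,\Gamma}\|w_h\|_\Gamma$,
because of \eqref{S}, \eqref{cont} and \eqref{Z}.

For the third term, Lemma~\ref{A:moll} and \eqref{E} provide
$\chi_1\in V_h$ with $N(\psi,\chi_1)\le c\|w_h\|_\Gamma$. We have to correct
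its boundary values. Let $F\subset\Gamma$ be a face of an element $T$. Let
$B_T$ be the ball concentric with the inscribed ball of $T$, with half its
radius. For $x\in B_T$ and $\xi\in F$ we have
$|x-\xi|\le h_T\le2\gamma\delta(x)$. Thus $|\psi(x)|\le\psi^*(\xi)$ for
$\alpha=2\gamma$. Equivalence of norms for polynomials now yields
\[
 \|\chi_1\|_F\le c\,h_T^{-1/2}\|\chi_1\|_{B_T}
 \le c\,h_T^{-1/2}\|\chi_1-\psi\|_T+c\,\|\psi^*\|_F .
\]
Squaring, summing over $F$ and using \eqref{max}, we get
$\|\chi_1\|_\Gamma\le C\|w_h\|_\Gamma$. By \eqref{Z}, the function
$\chi:=\chi_1-Z_h(\chi_1|_\Gamma)\in V_h^0$ satisfies
$N(\psi,\chi)\le C\|w_h\|_\Gamma$. So \eqref{cancel} bounds the third term
in \eqref{three} by $C\|v_h\|_{1,\Gamma}\|w_h\|_\Gamma$ as well. Finally,
take $w_h=S_hv_h$.
\end{proof}

\begin{theorem}\label{T:main}
Let $\Omega$ be a bounded Lipschitz polygon or polyhedron, and let $p\ge1$.
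Let $\T_h$ have shape parameter $\gamma$ and satisfy \eqref{G} with
$\mu=\mu_0(\Omega,\gamma,p)$ and some $C_0\ge1$. Then, for all
$\yb\in L^2(\Gamma)$ and all $\varrho>0$, the solution of \eqref{FE}
satisfies
\begin{equation}\label{main}
 \|y_{\varrho h}-\yb\|_\Gamma\simeq\|\yb-Q_h\yb\|_\Gamma+K(\varrho,\yb)
 \simeq\|\yb-Q_h\yb\|_\Gamma+\|y_\varrho-\yb\|_\Gamma .
\end{equation}
The constants depend only on $\Omega$, $\gamma$, $p$ and $C_0$.
\end{theorem}

\begin{proof}
By \eqref{FEb} and Lemmas~\ref{L:res} and~\ref{L:Rellich},
\[
 \|y_{\varrho h}-\yb\|_\Gamma\simeq
 \inf_{v_h\in X_h}\big(\|\yb-v_h\|_\Gamma+\varrho\,\|v_h\|_{1,\Gamma}\big).
\]
This infimum is at least $\|\yb-Q_h\yb\|_\Gamma$ and at least
$K(\varrho,\yb)$.

For the converse, let $\Pi_h:L^2(\Gamma)\to X_h$ be the Scott--Zhang
projection \cite{SZ} on the boundary mesh, with all averages taken over
$(d-1)$-dimensional faces. It is locally $L^2$ stable and reproduces
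constants, so that
\begin{equation}\label{Pi}
 \|\Pi_hv\|_\Gamma\le c\,\|v\|_\Gamma,\qquad
 \|h^{-1}(v-\Pi_hv)\|_\Gamma\le c\,\|v\|_{1,\Gamma}.
\end{equation}
Let $v\in H^1(\Gamma)$. Then $\|\Pi_hv\|_{1,\Gamma}\le c\|v\|_{1,\Gamma}$ by
\eqref{Inv}. Moreover,
$\yb-\Pi_hv=(I-\Pi_h)(\yb-Q_h\yb)+\Pi_h(\yb-v)$. Hence
\[
 \|\yb-\Pi_hv\|_\Gamma+\varrho\,\|\Pi_hv\|_{1,\Gamma}\le
 c\,\big(\|\yb-Q_h\yb\|_\Gamma+\|\yb-v\|_\Gamma
 +\varrho\,\|v\|_{1,\Gamma}\big).
\]
Taking the infimum over $v$ proves the first equivalence. The second is
\eqref{K}.
\end{proof}

\noindent
To state convergence rates, put $h_\Gamma:=\max_{T\in\T_\Gamma}h_T$. For
$s\le1$, let $H^s_{\rm pw}(\Gamma):=H^s(\Gamma)$. For $s>1$, let
$H^s_{\rm pw}(\Gamma)$ consist of the functions in $H^1(\Gamma)$ that belong
to $H^s(\Gamma_i)$ on each flat face $\Gamma_i$ of $\Omega$.

\begin{corollary}\label{C:rates}
Under the assumptions of Theorem~\ref{T:main}, let
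$\yb\in H^s_{\rm pw}(\Gamma)$ with $0<s\le p+1$. Then
\[
 C^{-1}\min\{\varrho,1\}\,\|\yb\|_\Gamma\le\|y_{\varrho h}-\yb\|_\Gamma
 \le C\big(h_\Gamma^s+\varrho^{\min\{s,1\}}\big)
 \|\yb\|_{H^s_{\rm pw}(\Gamma)},
\]
where $C$ also depends on $s$. If $s\ge1$ and $\yb\ne0$, the error is
therefore $O(h_\Gamma^s)$ as $h_\Gamma\to0$ if and only if
$\varrho=O(h_\Gamma^s)$.
\end{corollary}

\begin{proof}
The triangle inequality gives
$K(\varrho,\yb)\ge\min\{\varrho,1\}\|\yb\|_\Gamma$. For $s\le1$, space
interpolation gives $K(t,\yb)\le Ct^s\|\yb\|_{s,\Gamma}$, and \eqref{Pi}
gives $\|\yb-Q_h\yb\|_\Gamma\le cK(h_\Gamma,\yb)$. For $s>1$, the target is
continuous on $\Gamma$, and its nodal interpolant has an $L^2(\Gamma)$ error
of order $h_\Gamma^s$. Insert these bounds into \eqref{main}.
\end{proof}

\noindent
The following shape-regular meshes satisfy the assumption of
Theorem~\ref{T:main}.

\emph{Algebraically graded meshes.} Let $A\subset\overline\Omega$ be
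nonempty, $\tau>0$ and $0<\theta\le1$. Suppose that $h$ is comparable to
$\omega(x):=\tau^\theta(\tau+\dist(x,A))^{1-\theta}$. Since $\tau\le\omega$,
Young's inequality gives, for every $\varepsilon>0$,
\[
 \omega(x)\le\omega(x')+\tau^\theta|x-x'|^{1-\theta}
 \le C_{\varepsilon,\theta}\,\omega(x')+\varepsilon\,|x-x'| .
\]
So \eqref{G} holds for every $\mu>0$, with $C_0$ independent of $\tau$ and
$A$. This covers quasi-uniform meshes, isotropic algebraic grading towards
corners, edges or jumps of the target, and the meshes of \cite{PW}.

\emph{Subdivisions of arbitrary meshes.} Start from any shape-regular mesh.
Let $\omega$ be the piecewise linear function whose value at a vertex is the
largest diameter of the adjacent elements. Then $\omega$ is comparable to
the local mesh size, and $|\nabla\omega|\le c$. As $\Omega$ is Lipschitz, it
follows that $|\omega(x)-\omega(x')|\le c|x-x'|$. Divide each simplex into
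$m^d$ simplices by edgewise subdivision \cite{EG}, using a global numbering
of the vertices. The new mesh is conforming, its shape parameter is bounded
independently of $m$, and its mesh size is comparable to $\omega/m$. Hence
$h_T\le c\,h_{T'}+c\,m^{-1}\dist(T,T')$. Thus one fixed $m$ suffices. It
depends only on $\Omega$, $p$ and the initial shape parameter.

\emph{Boundary concentrated meshes.} Apply this subdivision to a mesh with
$h$ comparable to $h_\Gamma+\delta$, as in \cite{KM}. Then
$\dim V_h\le C\int_\Omega(h_\Gamma+\delta)^{-d}dx\le Ch_\Gamma^{1-d}$. For
$\yb\in H^{p+1}_{\rm pw}(\Gamma)$ and $\varrho\le h_\Gamma^{p+1}$, we obtain
\[
 \|y_{\varrho h}-\yb\|_\Gamma\le
 C\,(\dim V_h)^{-(p+1)/(d-1)}\,\|\yb\|_{H^{p+1}_{\rm pw}(\Gamma)} .
\]
For $d=3$ and $p=1$, the order in the number of unknowns is $1$, compared
with $2/3$ in \cite{LLSY}.

\section{Tensor product meshes}
We now turn to the discretization of \cite{LLSY}. Let $\Omega=(0,1)^d$, and
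let $0=t_0<\dots<t_n=1$, $n\ge4$, be a quasi-uniform grid. In this section,
$h$ is its maximal step, and constants may depend on the quasi-uniformity.
Let $\pi$ be the nearest-point projection onto $[t_1,t_{n-1}]^d$. The space
$Y_h$ of \cite{LLSY} consists of the continuous piecewise multilinear
functions $\chi$ with $\chi=\chi\circ\pi$. We define $X_h$, $Q_h$, $E_h$,
$S_h$ and $y_{\varrho h}$ with $Y_h$ in place of $V_h$. Again, $\Sigma$ is
the union of the cells that meet $\Gamma$. Since $Y_h$ does not contain the
linear functions, a separate argument is needed.

\begin{theorem}\label{T:tensor}
For the space $Y_h$ on a quasi-uniform grid, \eqref{Rellich} holds, and
\eqref{main} holds for all $\yb\in L^2(\Gamma)$ and all $\varrho>0$.
\end{theorem}

\begin{proof}
We first show that for every $w\in H^1(\Gamma)$ there is $\chi\in Y_h$ with
\begin{equation}\label{approx}
 \|Ew-\chi\|_{1,\Omega}+h^{-1/2}\|w-\chi\|_\Gamma
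 \le c\,h^{1/2}\|w\|_{1,\Gamma}.
\end{equation}
Put $y:=Ew$. The function $y_1:=y-E_0w\in H_0^1(\Omega)$ solves
$\Delta y_1=y$. By convexity, $\|y_1\|_{2,\Omega}\le c\|w\|_{1,\Gamma}$. The
trace theorem on planes parallel to the faces then gives
$\|\nabla y_1\|_\Sigma\le ch^{1/2}\|w\|_{1,\Gamma}$. The same bound for
$\nabla E_0w$ follows from \eqref{max} by integration along normals. Let
$I_h$ be the operator of Lemma~\ref{A:SZ} for the full multilinear space.
That lemma and \eqref{E} give
\[
 \|\nabla(y-I_hy)\|_\Omega+h^{-1}\|y-I_hy\|_\Omega+\|\nabla I_hy\|_\Sigma
 \le c\,h^{1/2}\|w\|_{1,\Gamma}.
\]
Put $\chi:=(I_hy)\circ\pi\in Y_h$. The difference $\eta:=\chi-I_hy$ vanishes
outside $\Sigma$. On a cell $T\subset\Sigma$ we have $\pi(T)\subset T$, so
scaling gives $\|\nabla\eta\|_T+h^{-1}\|\eta\|_T\le c\|\nabla I_hy\|_T$.
Together with \eqref{Tr}, this proves \eqref{approx}.

For $w_h\in X_h$, let $Z_hw_h\in Y_h$ now be the extension that vanishes at
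all nodes outside $\Sigma$. Then
$\|Z_hw_h\|_{1,\Omega}\le ch^{-1/2}\|w_h\|_\Gamma$. Let $v_h\in X_h$, and
take $\chi$ from \eqref{approx} with $w=v_h$. Among the functions in $Y_h$
with trace $v_h$, the best $H^1(\Omega)$ approximation of $Ev_h$ is
$E_hv_h$. Comparison with $\chi+Z_h(v_h-\chi|_\Gamma)$ gives
$\|Ev_h-E_hv_h\|_{1,\Omega}\le ch^{1/2}\|v_h\|_{1,\Gamma}$. Hence
\[
 \langle S_hv_h,w_h\rangle_\Gamma
 =\langle Sv_h,w_h\rangle_\Gamma-a(Ev_h-E_hv_h,Z_hw_h)
 \le c\,\|v_h\|_{1,\Gamma}\|w_h\|_\Gamma .
\]

Conversely, put $g:=S_hv_h$, $w:=S^{-1}g$ and $e:=Ew-E_hv_h$. Then $e$ is
$a$-orthogonal to $Y_h$. By \eqref{approx} and \eqref{S},
\[
 \|e\|_{1,\Omega}\le c\,h^{1/2}\|g\|_\Gamma,\qquad
 \|e\|_\Gamma^2=a\big(ES^{-1}(e|_\Gamma),e\big)
 \le c\,h^{1/2}\|e\|_\Gamma\|e\|_{1,\Omega}.
\]
Thus $\|w-v_h\|_\Gamma\le ch\|g\|_\Gamma$, and \eqref{Inv} gives
$\|v_h\|_{1,\Gamma}\le c\|g\|_\Gamma$. This proves \eqref{Rellich}. By
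\eqref{approx}, the projection $\Pi_h:=Q_h$ satisfies \eqref{Pi}. The proof
of Theorem~\ref{T:main} now applies without change.
\end{proof}

\noindent
In particular, Corollary~\ref{C:rates} holds for $Y_h$ when $s\le1$. For
smoother targets, the behavior at the edges matters. For
$\yb\in H^2_{\rm pw}(\Gamma)$, put
$\beta(\yb)^2:=\sum_i\|\partial_\nu\yb\|^2_{\partial\Gamma_i}$, where $\nu$
is the normal to $\partial\Gamma_i$ within the face $\Gamma_i$. For $d=2$,
these are point values.

\begin{lemma}\label{L:edge}
For $\yb\in H^2_{\rm pw}(\Gamma)$ and the space $Y_h$,
\[
 \|\yb-Q_h\yb\|_\Gamma+h^2\|\yb\|_{H^2_{\rm pw}(\Gamma)}\simeq
 h^{3/2}\beta(\yb)+h^2\|\yb\|_{H^2_{\rm pw}(\Gamma)} .
\]
\end{lemma}

\begin{proof}
For a boundary node $x$, let $\hat x$ be obtained by replacing each
coordinate $t_1$ by $0$ and each coordinate $t_{n-1}$ by $1$. The nodal
values $\yb(\hat x)$ define a function $v_h\in X_h$. If $\hat x\ne x$, both
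points are vertices of one cell $F$ of some face $\Gamma_i$. For each
changed coordinate, $F$ has a side on $\partial\Gamma_i$ that is
perpendicular to this coordinate direction. The Bramble--Hilbert lemma and
scaling therefore give
\[
 h^{(d-1)/2}|\yb(\hat x)-\yb(x)|\le c\,h^2\|\yb\|_{2,F}
 +c\,h^{3/2}\|\partial_\nu\yb\|_{\partial F\cap\partial\Gamma_i}.
\]
Comparing $v_h$ with the usual nodal interpolant bounds the left-hand side
of the claim by the right-hand side.

For the converse, apply the one-dimensional inequality
\[
 h^{3/2}|g'(0)|\le c\,\big(\|g\|_{(0,t_1)}+h^2\|g''\|_{(0,t_1)}\big)
\]
to $g=\yb-Q_h\yb$ on the segments normal to $\partial\Gamma_i$ in the first
layer of cells. On these segments $Q_h\yb$ is constant. Squaring and
integrating along $\partial\Gamma_i$ completes the proof.
\end{proof}

\noindent
The orders stated in \cite{LLSY} follow by inserting best approximation
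estimates into \eqref{main}. We also obtain the exact orders, as $h\to0$,
for the three targets tested on the cube in \cite[Section~5]{LLSY}.
\begin{enumerate}
\item For $\yb=\cos(\pi x_1)\cos(\pi x_2)\cos(\pi x_3)$ we have
$\beta(\yb)=0$. With $\varrho=h^2$, the error is of exact order $h^2$.
\item For $\yb=x_1^2-\frac12x_2^2-\frac12x_3^2$ we have $\beta(\yb)>0$. With
$\varrho=h^{3/2}$, the error is of exact order $h^{3/2}$, and no choice of
$\varrho$ improves this for $Y_h$. In contrast, the linear elements of
Section~\ref{S:FEM} with $\varrho=h^2$ give the order $h^2$.
\item The third target is the indicator function of a centered square on
each face. It does not belong to $H^{1/2}(\Gamma)$. Mollification at scale
$t$ gives $K(t,\yb)\le ct^{1/2}$ for small $t$. Conversely, the difference
between $\yb$ and its shift by $t$ along a coordinate direction within a
face has $L^2$ norm at least $ct^{1/2}$ and at most $2K(t,\yb)$. Since
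$\|\yb-Q_h\yb\|_\Gamma\le cK(h,\yb)$, the error for $\varrho=h$ is of exact
order $h^{1/2}$.
\end{enumerate}
The orders measured there on the finest level are $2.02$, $1.52$ and $0.50$.

\section{An example with strong grading}
Let $\Omega=(0,1)^2$ and $\yb\equiv1$. Then $Q_h\yb=\yb$, so \eqref{main}
would give an error of order $\varrho$. On any mesh, comparing the cost with
that of the state $1$ gives $\|y_{\varrho h}-1\|_\Gamma\le\varrho^{1/2}$. We
show that no larger exponent is valid for all shape-regular families. The
construction uses the stiffness of flat triangles, which is familiar from
\cite{BA}.

\begin{theorem}\label{T:example}
Let $\Omega=(0,1)^2$, $p=1$, $\yb\equiv1$ and $\varepsilon>0$. There are
conforming meshes $\T_L$ with a common shape parameter
$\gamma(\varepsilon)$, and parameters $\varrho_L\to0$, such that the
corresponding solutions of \eqref{FE} satisfy
\[
 \|y_{\varrho_Lh}-1\|_\Gamma\ge c_\varepsilon\,\varrho_L^{1/2+\varepsilon}
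 \quad\mbox{for all sufficiently large }L .
\]
\end{theorem}

\begin{proof}
Fix $q\in(0,1/4]$ with $q^\varepsilon\le1/6$. Let $O$ be the origin, and let
$M(x_1,x_2):=q(x_2,x_1)$. For $1<t\le3/2$, put
\[
 A_k:=M^k(1,0),\qquad P_0:=\frac{t}{4-q^2}\,(q^2,2q),\qquad P_k:=M^kP_0 .
\]
Let $R_0$ be the quadrilateral $OA_0P_0A_1$, and $R_k:=M^kR_0$. A direct
calculation gives $P_1=2P_0-tA_1$. The linear functional with value $1$ at
$A_1$ and $P_0$ therefore has the value $2-t<1$ at $P_1$. The linear
functional with value $1$ at $A_0$ and $P_0$ has the value
$2\xi+(1-\xi)q^2/2<1/2$ at $P_1$, where $\xi:=tq^2/(4-q^2)$. So $P_1$ lies
strictly on the inner side of all four sides of $R_0$. Joining $P_1$ to
$A_2,A_0,P_0,A_1$ thus splits $R_0$ into $R_1$ and the triangles
\[
 A_0A_2P_1,\qquad A_0P_0P_1,\qquad T_*:=A_1P_0P_1 .
\]
Repeat this splitting in $R_1,\dots,R_{L-1}$, and divide $R_L$ along $OP_L$.
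Triangulate $\Omega\setminus R_0$ by joining $P_0$ to $(1,1)$ and $(0,1)$.
This defines $\T_L$. For fixed $q$ and $t$, at most eight similarity classes
of triangles occur.

The interior vertices are $P_0,\dots,P_L$. With their hat functions
$\varphi_k$, the matrix $a_{jk}:=a(\varphi_j,\varphi_k)$ is tridiagonal. As
$t\downarrow1$, only the triangles $M^kT_*$ degenerate, and $P_0$ approaches
the midpoint of $A_1P_1$. Hence $\kappa:=|P_0-A_1|^2/(4|T_*|)\to\infty$, and
\[
 \frac1\kappa\Big(\int_{T_*}\nabla\varphi_j\cdot\nabla\varphi_k\,dx
 \Big)_{j,k=0,1}\longrightarrow
 \begin{pmatrix}4&-2\\-2&1\end{pmatrix}.
\]
These integrals are invariant under similarity transformations. All other
contributions to $a_{jk}$ stay bounded, uniformly in $j$, $k$ and $L$. We
can therefore fix $t>1$ such that $a_{kk}\le6\kappa$ and
$a_{k,k+1}\le-\kappa$ for all indices and all $L$. From now on, constants
depend on $q$ and $t$, but not on $L$.

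Write $1-E_h1=\sum_k\psi_k\varphi_k$. Then
$\sum_ka_{jk}\psi_k=\int_\Omega\varphi_j\,dx>0$. The matrix is positive
definite with nonpositive off-diagonal entries, so all $\psi_k\ge0$. The
first equation gives $\psi_0\ge c>0$. The others give
$6\kappa\psi_k\ge\kappa\psi_{k-1}$. Thus $\psi_L\ge c\,6^{-L}$.

The hat function $\varphi_O$ of the origin is supported in $R_L$. The two
angles opposite the edge $OP_L$ are acute and independent of $L$. The
cotangent formula gives $a(\varphi_L,\varphi_O)\le-c+|R_L|$, and
$|R_L|\to0$. For large $L$, we conclude that
\[
 \langle S_h1,\varphi_O\rangle_\Gamma
 =\int_\Omega\varphi_O\,dx-\psi_L\,a(\varphi_L,\varphi_O)\ge c\,6^{-L}.
\]
Since $\|\varphi_O\|_\Gamma\le q^{L/2}$, it follows that
$\|S_h1\|_\Gamma\ge c\,6^{-L}q^{-L/2}$. By \eqref{Z}, the eigenvalues of
$S_h$ are at most $c\,q^{-L}$. For $\varrho_L:=q^L$, equation \eqref{FEb}
therefore yields
\[
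 \|1-y_{\varrho_Lh}\|_\Gamma
 =\varrho_L\|(I+\varrho_LS_h)^{-1}S_h1\|_\Gamma
 \ge c\,q^{L/2}\,6^{-L}\ge c\,\varrho_L^{1/2+\varepsilon}.\qedhere
\]
\end{proof}

\section{Conclusions and Outlook}
Under the grading condition \eqref{G}, standard Lagrange elements track
every $L^2$ target as well as the continuous ocp and the boundary mesh
allow, up to a constant factor. This holds on all Lipschitz polygons and
polyhedra, and it requires no relation between $\varrho$ and the mesh size.
The same is true for the tensor-product space of \cite{LLSY} on
quasi-uniform grids. Some restriction on the grading is necessary, but we
have not computed the threshold $\mu_0$. Our constants also depend on $p$.
Explicit thresholds and estimates that are uniform in $p$ remain to be
investigated.

\section*{Appendix}
\setcounter{theorem}{0}
\renewcommand{\thetheorem}{A.\arabic{theorem}}
We prove the two approximation results used above.

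\begin{lemma}\label{A:SZ}
There is a linear projection $I_h:H^1(\Omega)\to V_h$ such that $I_hy=y$ on
$\Gamma$ whenever $y|_\Gamma\in V_h|_\Gamma$, and
\[
 \|h^{-1/2}\nabla(y-I_hy)\|_\Omega+\|h^{-3/2}(y-I_hy)\|_\Omega
 \le c\,\|y\|_{3/2,\Omega}\quad\mbox{for all }y\in H^{3/2}(\Omega).
\]
The same holds for the full multilinear space on a quasi-uniform
tensor-product grid.
\end{lemma}

\begin{proof}
Take the Scott--Zhang projection \cite{SZ}, or its multilinear analogue,
with boundary faces assigned to boundary nodes. It preserves discrete traces
and satisfies
\[
 \|\nabla(y-I_hy)\|_T+h_T^{-1}\|y-I_hy\|_T\le c\,\|\nabla y\|_{\omega_T},
\]
where $\omega_T$ is the union of the elements that meet $T$. Since $I_h$
reproduces linear functions, we may replace $\nabla y$ on the right by
$\nabla y-g_T$, where $g_T$ is the mean value of $\nabla y$ on $\omega_T$.
By Jensen's inequality,
\[
 \|\nabla y-g_T\|_{\omega_T}^2\le c\,h_T\int_{\omega_T}\int_{\omega_T}
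 \frac{|\nabla y(x)-\nabla y(x')|^2}{|x-x'|^{d+1}}\,dx'\,dx .
\]
Divide by $h_T$ and sum over $T$. The patches have bounded overlap, so the
claim follows.
\end{proof}

\begin{lemma}\label{A:moll}
Assume \eqref{G} with $\mu\le1/2$, and \eqref{bounded}. For every
$\phi\in H^{1/2}(\Omega)$ there is $\chi\in V_h$ with
$N(\phi,\chi)\le c\,\|\phi\|_{1/2,\Omega}$, where $c$ is independent of
$C_0$ and $\mu$.
\end{lemma}

\begin{proof}
Extend $\phi$ boundedly to $H^{1/2}(\R^d)$, and put
\[
 G(x)^2:=\int_{\R^d}\frac{|\phi(x')-\phi(x)|^2}{|x'-x|^{d+1}}\,dx',
 \qquad\mbox{so that}\quad\|G\|_\Omega\le c\,\|\phi\|_{1/2,\Omega}.
\]
Fix $k\in C_0^\infty(B(0,1/4))$ with integral $1$. We mollify at the scale
$\sigma$, setting
\[
 \phi_\sigma(\xi):=\int_{\R^d}\sigma(\xi)^{-d}\,
 k\Big(\frac{x'-\xi}{\sigma(\xi)}\Big)\phi(x')\,dx',\qquad
 \xi\in\overline\Omega .
\]
Let $\chi$ be the piecewise linear nodal interpolant of $\phi_\sigma$.

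Fix an element $T$ and a point $x\in T$ with $G(x)<\infty$. For $\xi\in T$,
we have $|x-\xi|\le\sigma(x)/2$ and
$\frac23\sigma(x)\le\sigma(\xi)\le\frac32\sigma(x)$. The kernel is therefore
supported in $B:=B(x,\sigma(x))$ and bounded by $c\,\sigma(x)^{-d}$. As a
function of $\xi\in T$, it has Lipschitz constant at most
$c\,\sigma(x)^{-d-1}$. Its integral is $1$, so we may subtract the constant
$\phi(x)$. With the Cauchy--Schwarz inequality, we obtain
\[
 \|\phi_\sigma-\phi(x)\|_{L^\infty(T)}
 +\sigma(x)\|\nabla\phi_\sigma\|_{L^\infty(T)}
 \le\frac{c}{\sigma(x)^d}\int_B|\phi(x')-\phi(x)|\,dx'
 \le c\,\sigma(x)^{1/2}G(x).
\]
Linear interpolation on a shape-regular simplex is stable in the maximum
norm and in the Lipschitz seminorm. Hence
$\sigma^{-1/2}|\chi-\phi|+\sigma^{1/2}|\nabla\chi|\le c\,G$ almost
everywhere in $\Omega$. This bounds the first two terms of $N(\phi,\chi)$.
By \eqref{bounded}, the third satisfies
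$\|\chi\|_\Omega\le\|\phi\|_\Omega+c\,\|\sigma^{-1/2}(\phi-\chi)\|_\Omega$.
\end{proof}

\end{document}
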